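\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\NM}[2]{\| #1 \|_{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DifReg}{\ell_{1\text{-}2}}
\newcommand{\Reg}[1]{\| #1 \|_{1\text{-}2}}
\newcommand{\MReg}[1]{\| #1 \|_{*\text{-}F}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{A Short Proof of the Closed-form Proximal Step for the Nonconvex $\ell_{1\text{-}2}$-Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\DifReg$-regularizer is neither convex nor separable, yet its proximal step has a closed form. This was shown by Yao, Kwok and Guo, by Lou and Yan, and by Liu and Pong. Their proofs either classify the critical points of the objective, or change variables and solve an auxiliary problem on a sphere. In this paper, we give a direct proof. One inequality, valid for every input, bounds the objective from below by a constant plus a square, and the closed form attains that constant. The proof needs no existence theorem, optimality condition, sign reduction or auxiliary problem. Its equality conditions describe all minimizers. The same argument handles low-rank matrices without von Neumann's trace inequality, and allows any nonnegative weight on the $\ell_2$-norm.
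\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{R}{egularized} learning selects a parameter $x \in \R^d$ by solving
\begin{align}
\min_x f(x) + \lambda g(x),
\label{eq:pro}
\end{align}
in which a smooth loss $f$ is balanced against a penalty $g$ with weight $\lambda \ge 0$. When $x$ should be sparse, one choice of penalty is the $\DifReg$-regularizer \cite{esser,yin},
\begin{align*}
\Reg{x} = \NM{x}{1} - \NM{x}{2}.
\end{align*}
It also has versions for low-rank matrices \cite{ma} and for image gradients \cite{loutv}.

To apply a proximal gradient (PG) algorithm to \eqref{eq:pro}, one must repeatedly find a point of
\begin{align}
\prox_{\lambda g}(z) = \arg\min_x \frac{1}{2}\NM{x - z}{2}^2 + \lambda g(x).
\label{eq:prox}
\end{align}
For the $\DifReg$-regularizer, this problem is nonsmooth and nonconvex. The main theorem of Yao, Kwok and Guo \cite[Proposition~III.5]{yao} solves it explicitly. First, soft-threshold $z$ at level $\lambda$. If the result is nonzero, increase its length by $\lambda$. Otherwise, keep only one entry of $z$ of largest magnitude. The formula was also obtained in 2016 by Liu and Pong \cite{liupong} and by Lou and Yan \cite{louyan}. Each of the three derivations takes several preparatory steps, and excludes better points by separate arguments for large and small $z$.

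In this paper, we prove the theorem from a single inequality. Soft-thresholding moves each entry of $z$ by at most $\tau = \min(\lambda, \NM{z}{\infty})$. Since $\Reg{x} \ge 0$, lowering the weight of the regularizer from $\lambda$ to $\tau$ cannot increase the objective. These two facts give a sharp lower bound for large and small $z$ at once. The formulas below are known, and our contribution is their proof.

Section~\ref{sec:rev} describes the earlier derivations and the ideas we take from the literature. Section~\ref{sec:proxstep} contains the proof, and can be read on its own. Section~\ref{sec:ext} treats three related regularizers, and Section~\ref{sec:con} concludes.

\vspace{4pt}
\noindent
\textbf{Notation:}
We write $\NM{x}{1}$, $\NM{x}{2}$ and $\NM{x}{\infty}$ for the usual vector norms, $e_j$ for the $j$th coordinate vector, and $\sign(t)$ for the sign of $t$, with $\sign(0) = 0$. For matrices, $\ip{X}{Y} = \sum_{i,j} X_{ij} Y_{ij}$, $\NM{X}{F} = \ip{X}{X}^{1/2}$, and $\NM{X}{*}$ is the sum of the singular values of $X$.

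\section{Review}
\label{sec:rev}

\subsection{Derivations from Optimality Conditions}

Yao, Kwok and Guo \cite{yao} begin with a general existence result for \eqref{eq:prox}. Three lemmas then determine when a minimizer is zero, give a subdifferential condition for it, and fix its signs. Finally, the resulting equations are solved by cases.

Lou and Yan \cite[Lemma~1]{louyan} treat $\NM{x}{1} - \alpha\NM{x}{2}$ for every $\alpha \ge 0$, and find all minimizers. They reduce to a nonnegative sorted input, and show that among the nonzero critical points, those of largest norm have the lowest objective. They identify the minimizers in each of four ranges of $\NM{z}{\infty}$.

\subsection{Derivation by Change of Variables}

The simplest earlier proof that we know, and the closest to ours, is due to Liu and Pong \cite[Appendix~A]{liupong}. They split $x$ into a sign pattern, a radius and a nonnegative unit vector $u$. After the radius and the signs are optimized, there remains the problem
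\begin{align}
\min_{u \ge 0,\; \NM{u}{2} = 1} \; \sum_{i=1}^d (\lambda - |z_i|)\, u_i.
\label{eq:sphere}
\end{align}
A separate lemma solves \eqref{eq:sphere} in two cases, and a minimizer of \eqref{eq:prox} is then assembled from the three parts.

Our completion of the square in $\NM{x}{2}$ plays the role of their minimization over the radius. The change of variables, the optimization over signs and the lemma for \eqref{eq:sphere} are all replaced by the estimate \eqref{eq:first}--\eqref{eq:second} below.

\subsection{Decomposition of Proximal Steps}

We split $z$ into its soft-thresholded part and a bounded remainder. This is Moreau's decomposition \cite{moreau} for the $\ell_1$-norm. Increasing the length of a nonzero vector by $\lambda$ is the proximal step of $-\lambda\NM{\cdot}{2}$ \cite[Chapter~6]{beck}, so for large $z$ the formula composes two proximal steps. Such composition rules are known for convex regularizers \cite{yu,combettes}. None of these results is invoked in our proofs.

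\section{Proximal Step for $\ell_{1\text{-}2}$ Regularizer}
\label{sec:proxstep}

Fix $z \in \R^d$ and $\lambda \ge 0$. The function to be minimized is
\begin{align*}
\phi(x) = \frac{1}{2}\NM{x - z}{2}^2 + \lambda \Reg{x}.
\end{align*}
As $\NM{x}{1}^2 - \NM{x}{2}^2 = \sum_{i \neq k} |x_i x_k|$, we have $\Reg{x} \ge 0$, with equality iff $x$ has at most one nonzero entry.

\subsection{Closed-form Solution}
\label{sec:closed}

Define $w \in \R^d$ by $w_i = \sign(z_i)\max(|z_i| - \lambda, 0)$, and put
\begin{align*}
\tau = \min(\lambda, \NM{z}{\infty}),
\qquad
r = \NM{w}{2} + \tau.
\end{align*}

\begin{lemma}
\label{lem:bound}
For every $x \in \R^d$,
\begin{align}
2\phi(x) \ge \NM{z}{2}^2 - r^2 + (\NM{x}{2} - r)^2.
\label{eq:bound}
\end{align}
\end{lemma}

\begin{proof}
We have $|z_i - w_i| = \min(\lambda, |z_i|) \le \tau \le \lambda$. Together with the Cauchy--Schwarz inequality, this gives
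\begin{align}
z^\top x
& = w^\top x + (z - w)^\top x \notag \\
& \le \NM{w}{2}\NM{x}{2} + \tau \NM{x}{1} \label{eq:first} \\
& = r \NM{x}{2} + \tau \Reg{x} \notag \\
& \le r \NM{x}{2} + \lambda \Reg{x}. \label{eq:second}
\end{align}
Insert this into $2\phi(x) = \NM{z}{2}^2 + \NM{x}{2}^2 - 2 z^\top x + 2\lambda\Reg{x}$.
\end{proof}

The theorem of \cite{yao} follows by checking that the bound is attained.

\begin{proposition}
\label{pr:main}
The minimum of $\phi$ is $\frac{1}{2}(\NM{z}{2}^2 - r^2)$.
\begin{enumerate}
\item[(i).] When $w = 0$, it is attained at $x^* = z_j e_j$ for every $j$ with $|z_j| = \NM{z}{\infty}$.
\item[(ii).] When $w \neq 0$, it is attained at $x^* = (1 + \lambda/\NM{w}{2})\, w$ and nowhere else.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bound}, $2\phi \ge \NM{z}{2}^2 - r^2$ everywhere.

(i). Here $r = |z_j|$ and $\Reg{x^*} = 0$, so $2\phi(x^*) = \NM{z}{2}^2 - r^2$.

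(ii). Here $\tau = \lambda$, so \eqref{eq:second} is an equality and $x^* = r w/\NM{w}{2}$ has length $r$. At $x^*$, \eqref{eq:first} is also an equality, because $x^*$ is a positive multiple of $w$, and $z_i - w_i = \lambda\sign(w_i)$ whenever $w_i \neq 0$. Thus $2\phi(x^*) = \NM{z}{2}^2 - r^2$. Conversely, any $x$ with this value has $\NM{x}{2} = r$ by \eqref{eq:bound}, and has $w^\top x = \NM{w}{2}\NM{x}{2}$ since \eqref{eq:first} cannot be strict. Hence $x = r w/\NM{w}{2}$.
\end{proof}

This completes the proof of the main theorem. The remainder of the paper records what else the same estimate gives.

\subsection{All Solutions}
\label{sec:all}

Call $x$ \emph{tight} if \eqref{eq:first} and \eqref{eq:second} are both equalities, or equivalently, if \eqref{eq:bound} is an equality. Nonnegative multiples of a tight vector are tight. This leads to the solution set found in \cite{louyan}.

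\begin{proposition}
\label{pr:all}
The minimizers of $\phi$ are exactly the tight vectors of length $r$. When $w \neq 0$, the tight vectors are the nonnegative multiples of $w$. When $w = 0$, a vector $x$ is tight iff both of the following hold:
\begin{enumerate}
\item[(a).] $z_i = \NM{z}{\infty}\sign(x_i)$ whenever $x_i \neq 0$;
\item[(b).] $\NM{z}{\infty} = \lambda$, or $x$ has at most one nonzero entry.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:bound} and the value of the minimum. Let $w \neq 0$. Equality in the Cauchy--Schwarz inequality makes a tight vector a nonnegative multiple of $w$, and all these multiples are tight because $x^*$ is.

Now let $w = 0$, so that $\tau = \NM{z}{\infty}$. Equality in \eqref{eq:first} means that $z_i x_i = \tau |x_i|$ for each $i$, which is (a). Equality in \eqref{eq:second} means that $(\lambda - \tau)\Reg{x} = 0$, which is (b).
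\end{proof}

Hence Proposition~\ref{pr:main} lists every minimizer, except when $\NM{z}{\infty} = \lambda > 0$ and several entries of $z$ have this magnitude. In that case there is a continuum of minimizers. For example, if $\lambda = 1$ and $z = (1,1)$, every nonnegative unit vector attains the minimum $1/2$. Part (i) of the theorem in \cite{yao} must therefore be read as selecting a minimizer, which is all that a PG algorithm needs.

\section{Extensions}
\label{sec:ext}

We now cover the two further proximal steps in \cite{yao} (Sections~\ref{sec:mat} and~\ref{sec:tv}), and the weighted regularizer of \cite{liupong,louyan} (Section~\ref{sec:alpha}).

\subsection{Low-Rank Matrix Completion}
\label{sec:mat}

For $X \in \R^{m \times n}$ with $m \le n$, let $\MReg{X} = \NM{X}{*} - \NM{X}{F}$. This is the $\DifReg$-regularizer of the singular values of $X$, so it is nonnegative. Its proximal step at $Z$ minimizes
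\begin{align*}
\Phi(X) = \frac{1}{2}\NM{X - Z}{F}^2 + \lambda\MReg{X}.
\end{align*}
In \cite{yao}, this is reduced to the vector problem by von Neumann's trace inequality. Our estimate applies to it directly.

\begin{proposition}
\label{pr:mat}
Let $Z = \sum_{i=1}^m \sigma_i u_i v_i^\top$ be an SVD with $\sigma_1 \ge \dots \ge \sigma_m$, and let $W = \sum_{i=1}^m \max(\sigma_i - \lambda, 0)\, u_i v_i^\top$.
\begin{enumerate}
\item[(i).] When $W = 0$, $X^* = \sigma_1 u_1 v_1^\top$ minimizes $\Phi$.
\item[(ii).] When $W \neq 0$, $X^* = (1 + \lambda/\NM{W}{F})\, W$ is the unique minimizer of $\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, $\tau = \min(\lambda, \sigma_1)$ and $r = \NM{W}{F} + \tau$. The singular values of $Z - W$ are $\min(\lambda, \sigma_i) \le \tau$. So for any $X$, with SVD $\sum_k s_k p_k q_k^\top$,
\begin{align*}
\ip{Z - W}{X} = \sum_k s_k\, p_k^\top (Z - W) q_k \le \tau\NM{X}{*}.
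\end{align*}
It follows that
\begin{align}
\ip{Z}{X}
& \le \NM{W}{F}\NM{X}{F} + \tau\NM{X}{*} \notag \\
& \le r\NM{X}{F} + \lambda\MReg{X},
\label{eq:mat}
\end{align}
and hence $2\Phi(X) \ge \NM{Z}{F}^2 - r^2 + (\NM{X}{F} - r)^2$.

In (i), $r = \sigma_1$ and $\MReg{X^*} = 0$, so $2\Phi(X^*) = \NM{Z}{F}^2 - r^2$. In (ii), $\tau = \lambda$ and $\ip{Z - W}{W} = \lambda\NM{W}{*}$. Both steps of \eqref{eq:mat} are then equalities at $X^* = rW/\NM{W}{F}$, and again $2\Phi(X^*) = \NM{Z}{F}^2 - r^2$. Any minimizer satisfies $\NM{X}{F} = r$ and $\ip{W}{X} = \NM{W}{F}\NM{X}{F}$, and so equals $X^*$.
\end{proof}

\subsection{Total Variation Model}
\label{sec:tv}

The total variation model of \cite{loutv} leads to the regularizer $\sum_{i=1}^d \Reg{x^i}$, where the row $x^i$ of $X \in \R^{d \times 2}$ represents the image gradient at pixel $i$. As observed in \cite{yao}, the proximal objective at a matrix with rows $z^i$ is
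\begin{align*}
\sum_{i=1}^d \Big( \frac{1}{2}\NM{x^i - z^i}{2}^2 + \lambda\Reg{x^i} \Big).
\end{align*}
Each summand involves only one row. Applying Propositions~\ref{pr:main} and~\ref{pr:all} to each row therefore gives all its minimizers.

\subsection{Weighted Regularizer}
\label{sec:alpha}

Let $w$, $r$ and tightness be as in Section~\ref{sec:proxstep}. For $\alpha \ge 0$, put $r_\alpha = r - (1 - \alpha)\lambda$ and
\begin{align*}
\phi_\alpha(x) = \frac{1}{2}\NM{x - z}{2}^2 + \lambda(\NM{x}{1} - \alpha\NM{x}{2}).
\end{align*}

\begin{proposition}
\label{pr:alpha}
The minimizers of $\phi_\alpha$ are exactly the tight vectors of length $\max(r_\alpha, 0)$.
\end{proposition}

\begin{proof}
Adding $2(1 - \alpha)\lambda\NM{x}{2}$ to both sides of \eqref{eq:bound} gives
\begin{align*}
2\phi_\alpha(x) \ge \NM{z}{2}^2 - r_\alpha^2 + (\NM{x}{2} - r_\alpha)^2,
\end{align*}
with equality iff $x$ is tight. The right side is smallest exactly when $\NM{x}{2} = \max(r_\alpha, 0)$. A tight vector of this length exists: rescale the vector $x^*$ of Proposition~\ref{pr:main} if $z \neq 0$, or $e_1$ if $z = 0$.
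\end{proof}

With the description of tight vectors in Proposition~\ref{pr:all}, this contains all four cases of \cite[Lemma~1]{louyan}.

\section{Conclusion}
\label{sec:con}

We proved the closed form of the $\DifReg$ proximal step by bounding $z^\top x$ and completing a square. The constant $\tau = \min(\lambda, \NM{z}{\infty})$ makes one bound sharp for every input. Existence of a minimizer, the minimum value and the full solution set all follow from that bound, and the argument carries over to the matrix and weighted regularizers. Since the formula is unchanged, we refer to \cite{yao,louyan} for experiments with the resulting algorithms.

\end{document}
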